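# Impact-Free Safe Sets in a Hybrid System: Pendulum with a Cable That May Go Slack

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a pendulum attached by a massless, inextensible cable to a frictionless cart on an unbounded track. The cable may go slack, but must never tighten with an impact. For both the planar and the spherical pendulum, we prove that impacts can be avoided forever from every state with full cable length and zero radial velocity if, and only if, the available force is at least twice the cart's weight. The same condition is equivalent to controllability between all such states. For every force bound we find the exact minimal safe speed in the upright position. In the plane, loads of every mass can be swung over the top without impact if, and only if, the force is at least $(3\cdot4^{-1/3}-1)^{-1/2}\approx1.06$ times the cart's weight.

## 1 Introduction

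This paper concerns the pendulum on a cart with a non-rigid cable studied by Esterhuizen and Lévine [1]. Using the theory of *barriers* [2,3], they construct its *admissible set*: the states from which a bounded force can keep the cable taut forever. They interpret it as a *potentially safe set* of a hybrid automaton with two locations, taut and slack, the second of which is never to be entered.

Much of the danger of a slack cable lies in the impulsive tension that usually ends the free fall. We therefore ask: *if the cable may go slack, how strong must the cart be to ensure that it never snaps taut?* The question is delicate because the cart has no influence on a falling load, and cannot move vertically to meet it.

Motions with slack phases have been planned and controlled for quadrotors, which can move vertically [4,5,6,7]. The uncontrolled pendulum with impacts is treated in [8]. Impact-free motions of uncontrolled systems with unilateral constraints appear in [9,10]. For a rigid rod, the influence of the acceleration bound on swing-up is analysed in [11]. We know of no earlier necessary and sufficient force bound for avoiding impacts of the cable.

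Let $M$ be the cart's mass, $m$ the load's mass and $F$ the force bound. We neglect friction, track limits and collisions of the load with the cart or track, and obtain three results.

- A taut cable requires a speed of at least $\sqrt{gl}$ at the top, whatever the force. If only impacts are forbidden, the minimal speed is strictly smaller for every $F>0$, and we give it in closed form (Theorem 1).
- All states that a rigid pendulum can occupy are safe, and any two are joined without impact, exactly when $F\ge2Mg$ (Theorem 2). This result and the previous one hold for every $m$. They also cover the three-dimensional pendulum proposed in [1], with a Euclidean bound on the horizontal force.
- In the plane, impact-free swing-up is possible for every $m$ exactly when $F\ge1.0600\ldots Mg$ (Theorem 3). With a taut cable, no multiple of $Mg$ suffices for every $m$.

Section 2 sets up the model and shows how safety yields controllability. Section 3 proves the three theorems. Section 4 interprets them and Section 5 lists what remains open. Two technical arguments are placed in the appendices.

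## 2 Impact-Free Motions of the Hybrid Pendulum

### 2.1 The Constrained System

The cart's position is $x\in\mathbb R^d$, with $d=1$ for the planar pendulum and $d=2$ for the spherical one. The horizontal force $u$ satisfies $|u|\le F$. The load's position relative to the cart is $q=(s,z)\in\mathbb R^d\times\mathbb R$, with $z$ pointing upwards, and $v\triangleq\dot q$.

We measure length in units of the cable length $l$, time in units of $\sqrt{l/g}$ and the tension $T$ in units of $mg$. Put
$$a\triangleq\frac F{Mg}>0,\qquad \mu\triangleq\frac mM>0,\qquad f\triangleq-\frac u{Mg}.$$
Newton's laws, in the usual complementarity form [12], read
$$\ddot s=f-(1+\mu)Ts,\qquad \ddot z=-1-Tz,\tag{1}$$
$$\ddot x=-f+\mu Ts,\tag{2}$$
$$|f|\le a,\qquad |q|\le1,\qquad T\ge0,\qquad T(1-|q|)=0.\tag{3}$$
The cart's position and velocity do not enter (1), so we call $X=(q,v)$ the *state*.

**Definition 1.** A *motion* is a solution of (1)–(3) with measurable $f$, locally integrable $T$ and absolutely continuous velocities. Motions are thus impact-free. A motion is *taut* if $|q|\equiv1$, and is a *free flight* if $T\equiv0$. A *slack interval* is a maximal time interval on which $|q|<1$.

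If $|q|=1$ at an interior time of a motion, the state lies in
$$\Sigma\triangleq\{(q,v):|q|=1,\ q\cdot v=0\},$$
the state space of the rigid pendulum. Since $z\dot z=-s\cdot\dot s$ on $\Sigma$, we have there
$$\dot z^2\le|s|^2|v|^2,\quad\text{with equality if }d=1.\tag{4}$$
Along any motion,
$$\tfrac12\tfrac{d^2}{dt^2}|q|^2=|v|^2-z+f\cdot s-(|q|^2+\mu|s|^2)T.\tag{5}$$
The left side vanishes almost everywhere on $\{t:|q|=1\}$. On that set, therefore,
$$NT=|v|^2-z+f\cdot s,\qquad N\triangleq1+\mu|s|^2.\tag{6}$$
Equations (1) and (6) define the rigid pendulum on $\Sigma$. Its solutions with $T\ge0$ are the taut motions, and $T\ge0$ is the mixed constraint of [1]. For constant $f$, differentiating (6) gives
$$\tfrac d{dt}(N^2T)=3N(f\cdot\dot s-\dot z).\tag{7}$$

Finally, along any motion the energy
$$E\triangleq\frac{|\dot s|^2}{2(1+\mu)}+\frac{\dot z^2}2+z$$
satisfies $\dot E=f\cdot\dot s/(1+\mu)$. Hence
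$$t\mapsto\sqrt{E+1}\ \text{ is Lipschitz with constant }\ a/\sqrt{2(1+\mu)}.\tag{8}$$

### 2.2 The Impact-Free Safe Set

**Definition 2.** The *impact-free safe set* $\mathcal S$ consists of the initial states of motions defined on $[0,\infty)$. Those of taut motions form the admissible set $\mathcal A\subset\mathcal S\cap\Sigma$ of [1].

A motion for one value of $a$ is a motion for every larger value, so $\mathcal S$ increases with $a$.

Orthogonal maps $Q$ of $\mathbb R^d$ act on the horizontal components of states and send motions to motions. We write $X\to Y$ if some motion leads from $X$ to $QY$ for some $Q$. This relation is transitive. With $\bar X\triangleq(q,-v)$, time reversal shows that $X\to Y$ implies $\bar Y\to\bar X$.

Call a state $Y$ *symmetric* if $\dot z=0$ and $s\cdot\dot s=0$. Every state of $\Sigma$ with $\dot z=0$ is symmetric. For a symmetric state some $Q$ fixes $s$ and reverses $\dot s$, so that $\bar Y=QY$. Consequently,
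$$X\to Y\text{ with }Y\text{ symmetric}\quad\Longrightarrow\quad X\to\bar X.\tag{9}$$
This use of reversibility is familiar from the study of collisionless periodic motions, see e.g. [10].

**Lemma 1.** *If a slack interval begins or ends at a state of $\Sigma$, then $|v|^2\le z+a|s|$ at that state.*

**Proof.** Otherwise, by (5), $|q|^2$ is strictly convex on the slack side of that instant, where it has value $1$ and derivative $0$. This contradicts $|q|\le1$. ∎

The next two lemmas are proved in Appendix A.

**Lemma 2.** *Apply $f=0$ to a state of $\Sigma$.*

*(a) If $\dot z<0$ and $|v|^2\ge z$, a taut motion results that reaches $\dot z=0$ in finite time.*

*(b) If $\dot z>0$ and $z<0$, a taut motion results that reaches $\dot z=0$ or $z=0$ in finite time.*

**Lemma 3.** *Let $K\subset\Sigma$ be closed. If from every state of $K$ some motion of positive duration ends in $K$, then $K\subset\mathcal S$.*

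### 2.3 Free Flights

During a free flight the height is $z=h-t^2/2$, after a shift of time. The horizontal part is a double integrator, $\ddot s=f$, confined by
$$|s|\le W(t)\triangleq\sqrt{1-(h-t^2/2)^2}.$$

**Lemma 4.** *Let $0<h\le1$. Then $\ddot W=(z-t^2/W^2)/W$ is strictly decreasing for $0<t<\sqrt{2h+2}$. A slack interval on which $z=h-t^2/2$ can end in $\Sigma$ at a time $t>0$ only if $t<\sqrt{2h+2}$ and $\ddot W(t)\ge-a$.*

**Proof.** Put $w=t^2/W^2$. Differentiating $W^2=1-z^2$ gives the formula for $\ddot W$, and then
$$\dddot W=-3t(1-zw)/W^3.$$
For $0<z<1$ we have $zw=2z(h-z)/(1-z^2)\le2z/(1+z)<1$. For $z\le0$ we have $zw\le0$. Thus $\dddot W<0$.

At an end point in $\Sigma$, (4) excludes $z=-1$ and gives $|v|^2\ge w$. Lemma 1 then yields $w\le z+aW$. ∎

We need two further elementary facts. First, if $\ddot q=(f,-1)$ is constant and the initial state lies in $\Sigma$, then
$$\frac{|q(t)|^2-1}{t^2}=\big(|v|^2-z+f\cdot s\big)\big|_{t=0}+t\,v(0)\cdot\ddot q+\frac{t^2}4|\ddot q|^2,\tag{10}$$
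which is *convex* in $t$.

Second, let a scalar function satisfy $|\ddot\sigma|\le b$ on $[0,\tau]$, with $\dot\sigma(0)=V_0$ and $\dot\sigma(\tau)=V_1$. Integrating $\dot\sigma\le\min\{V_0+bt,\,V_1+b(\tau-t)\}$ gives
$$\sigma(\tau)-\sigma(0)\le\frac{\tau(V_0+V_1)}2+\frac{b^2\tau^2-(V_1-V_0)^2}{4b}.\tag{11}$$
Equality holds exactly when $\ddot\sigma$ is first $+b$ and then $-b$. Such a function exists whenever $|V_1-V_0|\le b\tau$.

### 2.4 From Safety to Controllability

Let $\Sigma_-\triangleq\Sigma\cap\{z\le0\}$ and $\Omega\triangleq\Sigma\cap\{z<0\}$, and let $X_\downarrow$ be the hanging rest state. The next proof follows the classical scheme by which recurrence implies controllability [13], with (9) in place of recurrence.

**Proposition 1.** *Assume $\Sigma_-\subset\mathcal S$. If $X\in\mathcal S$ and $\bar Y\in\mathcal S$, then some motion leads from $X$ to $Y$, with arbitrarily prescribed initial and final positions and velocities of the cart.*

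**Proof.** Outside $\Omega$ we have $\ddot z\le-1$ almost everywhere. Hence every motion on $[0,\infty)$ meets $\Omega$. If it starts with $z=0$ and $\dot z>0$, then $z$ is strictly concave up to the infimum of the times spent in $\Omega$. It therefore meets $\Omega$ with $\dot z<0$.

We claim that every state of $\Omega$ leads to a symmetric state. This is trivial if $\dot z=0$, and is Lemma 2(a) if $\dot z<0$. If $\dot z>0$, Lemma 2(b) leads either to a symmetric state or to a state with $z=0$ and $\dot z>0$. The latter lies in $\mathcal S$ by assumption, so the previous paragraph and Lemma 2(a) apply.

By (9), $Z\to\bar Z$ for all $Z\in\Omega$. If $Z_1\to Z_2$ with $Z_1,Z_2\in\Omega$, then
$$Z_2\to\bar Z_2\to\bar Z_1\to Z_1.$$
So $\to$ is an equivalence relation on $\Omega$.

Its classes are open. Indeed, $(s,\dot s)$ are coordinates on $\Omega$, and $\ddot s$ is an affine function of $f$ with matrix $I-(1+\mu)ss^T/N$. This matrix has determinant $z^2/N>0$. A short arc with $f=0$ in $\Omega$ has $T>0$, so every $C^2$-small perturbation of its path $s(\cdot)$ is again a taut motion. All states near the arc's initial state can thus be steered to its final state.

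Since $\Omega$ is connected, it is a single class. Every $Q$ fixes $X_\downarrow$, so both $X$ and $\bar Y$ can be steered to $X_\downarrow$. Reversing the second motion leads from $X_\downarrow$ to $Y$.

It remains to adjust the cart while at $X_\downarrow$. The linearisation of (1), (2), (6) there is
$$\ddot s=f-(1+\mu)s,\qquad \ddot x+\ddot s=-s,$$
which is controllable. By the linear test [14, §3.1], the system is locally controllable in unit time with small controls, for which $T>0$. The equations are also invariant under adding an affine function of time to $x$. Hence, in unit time and returning to $X_\downarrow$, we can send $(x,\dot x)$ to $(x+\dot x,\dot x)+\delta$ for any $\delta$ in a fixed ball about $0$. Finitely many such steps join any two cart states. ∎

## 3 The Force Thresholds for the Pendulum on a Cart

### 3.1 The Minimal Speed at the Top

For $0<a\le2$, let $\kappa\in(0,1]$ solve $\kappa^3+3\kappa=2a$, and define
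$$V_*(a)\triangleq(1+\kappa^2)^{3/2}-\kappa^2\sqrt{6+2\kappa^2}.$$
For $a>2$ put $V_*(a)\triangleq0$.

**Theorem 1.** *Let $d\in\{1,2\}$ and $\mu>0$. The upright state $q=(0,1)$, $v=(V,0)$ belongs to $\mathcal A$ if and only if $|V|\ge1$. It belongs to $\mathcal S$ if and only if $|V|\ge V_*(a)$. Moreover, $0\le V_*(a)<1$, and $V_*(a)=0$ if and only if $a\ge2$.*

**Proof.** The identity
$$(1+\kappa^2)^3-\kappa^4(6+2\kappa^2)=(1-\kappa^2)(1+4\kappa^2+\kappa^4)$$
shows that $V_*>0$ for $a<2$ and that $V_*(2)=0$. It is therefore enough to study $\mathcal S$ for $a\le2$.

Take $h=1$ and write $t=2\sin\alpha$. Then
$$W=\sin2\alpha,\qquad \dot W=\frac{\cos2\alpha}{\cos\alpha},\qquad \ddot W=-\frac{\tan^3\alpha+3\tan\alpha}2.$$
Let $t_*=2\kappa/\sqrt{1+\kappa^2}$, which corresponds to $\tan\alpha=\kappa$. On $[0,t_*]$, $\ddot W$ decreases from $0$ to $-a$. At $t_*$ we have $\dot W\ge0$ and
$$W-\tfrac12t_*\dot W=\kappa,\qquad \dot W+at_*=(1+\kappa^2)^{3/2}.$$

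Suppose that $\sigma(0)=0$, $\dot\sigma(0)=V_0$, $|\ddot\sigma|\le a$, and that $\sigma$ is tangent to $W$ at $t_*$. Then (11) reads
$$\kappa-\tfrac12t_*V_0\le\frac{a^2t_*^2-(\dot W(t_*)-V_0)^2}{4a}.\tag{12}$$
Completing the square turns this into
$$\big(V_0-(1+\kappa^2)^{3/2}\big)^2\le\kappa^4(6+2\kappa^2).$$
Thus $V_0\ge V_*$. The choice $\sigma=W$ has $V_0=1$ and makes the inequality strict, so $V_*<1$.

*Necessity.* Let $|V|<1$. By (5), whatever the value of $a$, every motion goes slack at once, so the state is not in $\mathcal A$.

If the state is in $\mathcal S$, this slack interval ends in $\Sigma$ at a time $t_1$, and $t_1\le t_*$ by Lemma 4. Put $n=s(t_1)/|s(t_1)|$. Define $\sigma=n\cdot s$ on $[0,t_1]$ and $\sigma=W$ on $[t_1,t_*]$. This function is $C^1$ and satisfies the conditions above. Hence $|V|\ge n\cdot V\ge V_*$.

*Sufficiency.* We may work in a vertical plane, with $V\ge0$.

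For $V_0=V_*$, (12) is an equality. Its left side is nonnegative because $t_*\le2\kappa$. The extremal function $\sigma$ of (11) therefore exists and is tangent to $W$ at $t_*$. On its second arc, $\sigma-W$ is concave with a double zero at $t_*$, hence nonpositive. On its first arc, $\sigma-W$ is convex and nonpositive at both ends. Also $\dot\sigma$ is concave and nonnegative at both ends. Thus $0\le\sigma\le W$.

For $V_*\le V\le1$, a convex combination of $\sigma$ and $W$ is now a free flight that reaches $\Sigma$ at $t_*$. There $\dot z<0$ and $|v|^2-z=aW>0$. For $V>1$, a short taut arc with $f=0$ also gives $\dot z<0$ and $|v|^2>z$.

In both cases Lemma 2(a) and (9) lead back to an upright state of the same speed, and this motion can be repeated forever. For $V\ge1$ it is taut throughout. ∎

### 3.2 The Threshold for Complete Controllability

**Theorem 2.** *Let $d\in\{1,2\}$ and $\mu>0$. The following are equivalent:*

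*(i) $F\ge2Mg$;*

*(ii) $\Sigma\subset\mathcal S$;*

*(iii) any two states of $\Sigma$, with arbitrary positions and velocities of the cart, are joined by a motion.*

*When they hold, a state outside $\Sigma$ is in $\mathcal S$ if and only if some free flight leads from it to $\Sigma$. In particular, $\mathcal S$ is then independent of $m$.*

**Proof.** Proposition 1 gives (ii)⇒(iii). Steering to $X_\downarrow$ gives (iii)⇒(ii), and Theorem 1 gives (ii)⇒(i). The last assertion follows from (ii), since a motion starting outside $\Sigma$ is a free flight until it first meets $\Sigma$.

To prove (i)⇒(ii) we may take $a=2$. By Lemma 3, it suffices to find, from each state of $\Sigma$, a motion of positive duration that ends in $\Sigma$. Write the state as $q=(s_0,z_0)$, $v=(V,\zeta)$, and put $\rho=|s_0|$ and $\nu=|V|^2$.

If $|v|^2+2\rho>z_0$, a suitable constant control gives $T>0$ for a short time. If $\rho=0$ and $z_0=|v|=1$, Theorem 1 provides a taut motion. We are left with
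$$|v|^2+2\rho\le z_0,\qquad\text{and }|v|<1\text{ if }\rho=0.\tag{13}$$
We construct one flight that stays inside the unit ball and one that ends on or outside the sphere, and then interpolate.

*Step 1: the time of fall.* By (13) and (4),
$$z_0\ge2/\sqrt5,\qquad \nu\le1,\qquad \zeta^2\le\rho^2(1-2\rho)\le1/27.$$
The free-fall height $z_0+\zeta t-t^2/2$ is therefore positive at $t=1$, and vanishes at a time $\tau>1$. Put
$$P=\tau^2/2>1/2,\qquad c=s_0+\tau V/2,\qquad R=P-\nu/8.$$
Using $s_0\cdot V=-z_0\zeta$ and $z_0+\zeta\tau=P$, we find
$$|c|^2=1-P(z_0-\nu/2)<1.\tag{14}$$
We also have
$$|c|+R\ge1.\tag{15}$$
This is clear if $R\ge1$. Otherwise $P<1+\nu/8$, so $2-z_0-P\ge-\nu/8$, and
$$|c|^2-(1-R)^2=P(2-z_0-P)+\nu\Big(\frac{3P}4-\frac14-\frac\nu{64}\Big)\ge\nu\Big(\frac{5P}8-\frac{17}{64}\Big)\ge0.$$

*Step 2: two controls.* Consider $\ddot q=(f,-1)$ on $[0,\tau]$, ignoring the cable for now. The constant control $f_0=-V/\tau$ has $|f_0|<2$, and gives $\dot s(\tau)=0$ and $q(\tau)=(c,0)$.

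Next choose a unit vector $n$ with $n\cdot c=|c|$, and decompose $V=V_nn+V_\perp$ orthogonally. Put $b=(4-|V_\perp|^2/\tau^2)^{1/2}\le2$, so that
$$b^2\tau^2-V_n^2=4\tau^2-\nu>0.$$
Let $f_1=-V_\perp/\tau+\beta(t)n$, where $\beta$ switches from $+b$ to $-b$ at the time in $(0,\tau)$ that makes $\dot s(\tau)=0$. Then $|f_1|=2$. By (11) and (15),
$$n\cdot s(\tau)=|c|+\frac{4\tau^2-\nu}{4b}\ge|c|+R\ge1.$$

*Step 3: interpolation.* For $\lambda\in[0,1]$, let $q_\lambda$ be the solution with control $f_\lambda=(1-\lambda)f_0+\lambda f_1$, and set
$$\phi_\lambda(t)=\frac{|q_\lambda(t)|^2-1}{t^2}.$$
By (10), $\phi$ extends continuously to $[0,1]\times[0,\tau]$, with
$$\phi_\lambda(0)=|v|^2-z_0+f_\lambda(0)\cdot s_0.$$
For $\lambda<1$ we have $|f_\lambda(0)|<2$, so (13) gives $\phi_\lambda(0)<0$.

By (10) and (14), $\phi_0$ is convex and negative at both ends, hence negative throughout. By Step 2, $\phi_1(\tau)\ge0$. There is thus a smallest $\lambda$ with $\max_t\phi_\lambda=0$. For this $\lambda$, the curve $q_\lambda$ is a free flight.

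The maximum is attained at some $t_1>0$. Indeed, $\phi_\lambda(0)<0$ if $\lambda<1$, and we may take $t_1=\tau$ if $\lambda=1$. If $t_1<\tau$, the maximum is interior, so the state at $t_1$ lies in $\Sigma$. If $t_1=\tau$, then $z=0$ and $\dot s=0$, so again $q\cdot v=0$. ∎

### 3.3 The Threshold for Swinging Up Every Load

In this subsection $d=1$. We define
$$a_1\triangleq\big(3\cdot4^{-1/3}-1\big)^{-1/2}=1.0600\ldots,$$
the positive root of $4(1+a^2)^3=27a^6$.

The threshold arises from a family of parabolas. Let $0<k\le a_1$, and let $(\rho,z)$ be a point of the unit circle with $\rho,z>0$. Consider the ascending state
$$q=(\rho,z),\qquad v=\sqrt w\,(-z,\rho),\qquad w=z+k\rho,\tag{16}$$
at which the control $f=-k$ makes the tension zero. The solution of $\ddot q=(-k,-1)$ reaches its apex after the time $t_*=\rho\sqrt w$. With the apex at $t=0$, it is $q(t)=(p(-t),\,h-t^2/2)$, where
$$p(t)=p_0+p_1t-\tfrac k2t^2,\qquad h=z+\tfrac12\rho^2w,$$
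$$p_0=\tfrac12\rho^2\big((2-k^2)\rho-3kz\big),\qquad p_1=w^{3/2}.\tag{17}$$

Let $X_k$ be the state (16) with $p_0=0$. With $D=\sqrt{(1+k^2)(4+k^2)}$, its data are
$$\rho_k=\frac{3k}D,\qquad z_k=\frac{2-k^2}D,\qquad w_k=\frac{2(1+k^2)}D.$$
These formulas also define $X_0$, an upright state of unit speed. For $k>0$, substitution gives $h^2=(8-k^2)^2(1+k^2)/(4+k^2)^3$, and hence
$$1-h^2=\frac{27k^4}{(4+k^2)^3},\qquad\Big(\frac{p_1^2}{4k}\Big)^2=\frac{4(1+k^2)^3}{k^2(4+k^2)^3}.$$
In particular $h<1$. By the convexity in (10), the parabola from $X_k$ stays in the disc up to its apex $(0,h)$, where the state is symmetric. Moreover,
$$\frac{p_1^2}{4k}>\sqrt{1-h^2}\ \text{ for }k<a_1,\quad\text{with equality for }k=a_1.\tag{18}$$

**Theorem 3.** *Let $d=1$.*

*(a) If $a\ge a_1$, then for every $\mu>0$ we have $\Sigma_-\subset\mathcal S$, and any two states of $\Sigma_-$, with arbitrary cart states, are joined by a motion. In particular, the load can be brought from hanging rest into full rotation without impact.*

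*(b) If $a<a_1$, there exist $h\in(0,1)$ and $\mu_0$ such that, for $\mu\ge\mu_0$, no state with $E=h$ lies in $\mathcal S$, and no motion from $X_\downarrow$ reaches $z=1$.*

**Proof.** Part (b) is proved in Appendix B. For part (a) we may take $a=a_1$. We shall apply Lemma 3 to $K=\Sigma\cap\{z\le z_a\}$, which contains $\Sigma_-$. Proposition 1 then gives the remaining claims, since a sufficiently high speed at the bottom produces taut rotation with $f=0$.

Since $z_a<a\rho_a$, we have $z<a|s|$ throughout $K$. A constant control therefore gives $T>0$ for a short time. The resulting arc stays in $K$ unless $z=z_a$ and $\dot z>0$ initially; note that $\ddot z\le-1$ near the height $z_a$.

By symmetry, it remains to treat the states
$$q=(\rho_a,z_a),\qquad v=\sqrt w\,(-z_a,\rho_a),\qquad w>0.$$
By (9), it suffices to lead each of them to a symmetric state.

*Case $w=w_a$.* Follow the parabola from $X_a$, and switch from $f=-a$ to $f=+a$ at the time $-t_1$, where $t_1=p_1/(2a)$. We have $t_1<t_*$ because $z_a<a\rho_a$. On $[-t_1,0]$,
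$$q(t)=\Big(\frac{p_1^2}{4a},\,h\Big)+\frac{t^2}2(a,-1).$$
This is a straight segment. Its initial point lies in the disc, and by (18) its final point lies on the circle. We have thus obtained a free flight that ends with $v=0$, a symmetric state.

*Case $w<w_a$.* Let $\hat q$ be the preceding flight, restarted at time $0$, and put $\lambda=w/w_a$. The curve
$$(1-\lambda)\hat q(0)+\lambda\hat q(t/\sqrt\lambda)$$
has the required initial state and the same acceleration values as $\hat q$. It stays in the disc by convexity and ends with $v=0$.

*Case $w>w_a$.* Write $q=(\sin\theta,\cos\theta)$, and let $\theta_k$ be the angle of $X_k$. Then $\tan\theta_k=3k/(2-k^2)$, which increases with $k$ and is at least $k$.

For $0\le k\le a$, integrate the rigid pendulum backwards from $X_k$ with $f=-k$. We have $T=0$ at $X_k$, and (7) gives
$$\frac d{d\theta}(N^2T)=3N(\sin\theta-k\cos\theta)\ge0\qquad(\theta_k\le\theta\le\theta_a).\tag{19}$$
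Hence $T\ge0$ and $\dot\theta^2=NT+z+ks\ge z_a>0$. The backward motion is taut and reaches $\theta_a$ with a squared speed $\omega(k)$. The function $\omega$ is continuous, and $\omega(a)=w_a$.

If $w<\omega(0)$, then $w=\omega(k)$ for some $k\in(0,a)$. The control $f=-k$ leads to $X_k$, and then along its parabola to a symmetric state.

If $w\ge\omega(0)$, take $f=0$. By (19), $N^2T$, as a function of $\theta$, exceeds its value on the motion through $X_0$ by a nonnegative constant. The load therefore reaches the top with a taut cable, in a symmetric state. ∎

**Remark 1.** For taut planar motions, no value of $a$ allows swing-up for all $\mu$. Fix $h$ with $a/\sqrt{1+a^2}<h<1$. By (8), for large $\mu$ a swing-up must keep $E$ close to $h$ for an arbitrarily long time. During that time $|v|^2\ge2E$ when $z\le0$, and $\ddot z\le-1$ when $z\ge0$. So $z$ attains a positive local maximum within a time independent of $\mu$. There $z\le E<1$, so $v=0$ by (4), and $z=E>a|s|$. This is incompatible with (6) and $T\ge0$.

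## 4 Discussion

The constant $2$ has a simple meaning. A load released from rest at the top reaches the level of the track after the time $\sqrt{2l/g}$. In this time, a cart with acceleration bound $2g$ can just travel the distance $l$ from rest to rest. The cable then straightens horizontally while the load moves vertically. Theorem 1 shows that no other landing point needs less force. Theorem 2 shows that no other state of $\Sigma$ needs more, even with angular momentum about the vertical.

On the critical flights of Theorem 1, the gap $W-s$ vanishes at landing together with its first two derivatives. This osculation plays the part that ultimate tangentiality plays for the barriers of [1,2,3].

The constant $a_1$ comes from the competition between two manoeuvres. A slow load can be caught on the side from which it rose, and a fast one on the opposite side. At $a=a_1$ the two ranges of speed meet. Below $a_1$ a gap separates them, and the energy of a heavy load changes too slowly to cross it between two swings.

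The examples of [1] have $F=1$ N and $g=10\ \mathrm{m/s^2}$. For $M=0.5$ kg and $M=0.1$ kg, the minimal speed at the top drops from $\sqrt{gl}$ to about $0.983\sqrt{gl}$ and $0.657\sqrt{gl}$ respectively. The whole phase cylinder is safe exactly when $M\le0.05$ kg, whatever the load. By contrast, $\mathcal A$ is a proper subset of the cylinder for every force bound.

## 5 Concluding Remarks and Future Research

Allowing the slack location, while forbidding impacts, strictly enlarges the potentially safe set for every positive force bound. From $F=2Mg$ on, a cable can join any two states available to a rigid rod.

We have not described all of $\mathcal S$ for $a<2$, nor determined the impact-free swing-up threshold for a fixed mass ratio. Our results also concern open-loop controls, and an exact tangential landing is sensitive to errors. Feedback laws that keep the residual impact small, and tracks of finite length, are natural next subjects.

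## Appendix A. Unforced Arcs and Continuation

**Proof of Lemma 2.** In case (a), $T\ge0$ initially, and by (7) $N^2T$ increases while $\dot z<0$. The motion is therefore taut while $\dot z<0$. Since $\ddot z\le-1$ for $z\ge0$, it enters $\{z<0\}$ with $\dot z<0$. In both cases, (6) gives $T>0$ while $z<0$.

Suppose that $z<0$ and $\dot z\ne0$ for all later times. The positive quantities $N^2T$, $N^{-2}$ and $|z|$ all vary in the direction opposite to $z$. So does $\ddot z=-1+T|z|$. Thus $|\dot z|$ is positive and concave on a half-line, hence nondecreasing. This contradicts $|z|\le1$. ∎

**Proof of Lemma 3.** For $X\in K$, let $L(X)>0$ be the supremum of the durations of motions from $X$ that end in $K$. Concatenate such motions, choosing from each successive state $X^{(i)}$ one of duration at least $\frac12\min\{1,L(X^{(i)})\}$.

Suppose the total duration is finite. By (8) and (6), $v$, $T$ and $\dot v$ are bounded. The motion thus extends to its terminal time, with terminal state in $K$. From there it can be continued to $K$ for a further time $\delta>0$. Hence $L(X^{(i)})\ge\delta$ for all $i$, which contradicts the finiteness of the total duration. ∎

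## Appendix B. The Heavy-Load Limit

We prove Theorem 3(b). Increasing $a$ if necessary, we assume $1<a<a_1$.

In (16), take $k=a$ and a point $(\rho,z)$ slightly below $(\rho_a,z_a)$ on the circle. By (17), (18) and continuity, its parabola satisfies $0<h<1$ and
$$p_0>0,\qquad t_1\triangleq\frac{p_1}{2a}<t_*,\qquad p_0+\frac{p_1^2}{4a}>\sqrt{1-h^2}.\tag{20}$$
Let $W$ be the function of Section 2.3 for this $h$. Then $p$ is tangent to $W$ at $t_*$, and $\ddot W(\pm t_*)=-a$. Put $t_H=\sqrt{2h}>t_*$. Lemma 4 gives $-2h=\ddot W(t_H)<-a$, so $2h>a$.

**Claim.** *For large $\mu$, no motion of duration $12$ starts from a state with $E=h$.*

The claim implies (b). Indeed, a motion from $X_\downarrow$ to $z=1$ passes from $E=-1$ to $E\ge1$. By (8), for large $\mu$ it must continue for more than $12$ time units after reaching $E=h$.

Suppose, to the contrary, that such motions $(s_j,z_j)$ exist for a sequence $\mu_j\to\infty$. By (8), their energies converge uniformly to $h$. For large $j$ we thus have $a/2<E\le h'$ for some fixed $h'<1$. In particular $z_j\le h'$ and $|\dot z_j|\le2$.

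*Step 1: reaching the horizontal.* Since $\ddot z_j\le-1$ outside $\Omega$, the motion meets $\Omega$ before time $5$. At its states in $\Sigma_-$,
$$|v|^2\ge2E>a\ge z+a|s|.$$
By Lemma 1 the cable stays taut there, and the angular speed exceeds $1$. Within a further time $\pi$, the motion reaches a state of $\Sigma$ with $z_j=0$ and $\dot z_j=\sqrt{2E}$. By symmetry we may assume $s_j=1$ at that instant, which we relabel $-t_H$. The motion is then defined at least up to time $2.4$.

*Step 2: convergence.* When $|q|=1$ and $-\frac12\le z_j\le h'$, the quantity $|s_j|$ is bounded below, and $|v|=|\dot z_j|/|s_j|$ is bounded. By (6), $(1+\mu_j)T$ is then bounded uniformly in $j$. So, as long as $z_j\ge-\frac12$, we have $\ddot z_j=-1+O(1/\mu_j)$ and $\ddot s_j$ is bounded.

It follows that $z_j\to h-t^2/2$ on $[-t_H,t_H]$, with convergence in $L^\infty$ of the functions and their first two derivatives. The same holds for $W_j\triangleq(1-z_j^2)^{1/2}\to W$. Along a subsequence, $s_j\to\sigma$ in $C^1$, and $|\sigma|\le W$.

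*Step 3: the cable is taut away from the apex.* Fix a small $\varepsilon>0$. On $[-t_H,-t_*-\varepsilon]$, at times with $|q|=1$, we have
$$|v|^2-z_j-a|s_j|=\dot z_j^2/W_j^2-z_j-aW_j.$$
The right side converges uniformly to $-W(\ddot W+a)>0$. By Lemma 1, no slack interval begins there for large $j$.

Now suppose that, for infinitely many $j$, a slack interval contains a time in $[t_*+\varepsilon,t_H]$. On it $z_j=h_j-(t-r_j)^2/2$, where $h_j\to h$ and $r_j\to0$ by Step 2. For large $j$, Lemma 4 shows that this interval cannot end in $\Sigma$. Yet it must end by the time $2+r_j<2.4$, which is interior to the motion. This is a contradiction.

Letting $\varepsilon\to0$, we obtain $\sigma=W$ on $[-t_H,-t_*]$, and $\sigma=\eta W$ on $[t_*,t_H]$ for some $\eta\in\{-1,1\}$.

*Step 4: the limiting acceleration.* On $[-t_*,t_*]$ we have $\ddot W\ge-a$. Where the cable is slack, $|\ddot s_j|\le a$. Almost everywhere on $\{s_j=W_j\}$,
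$$-a-o(1)\le\ddot W_j=\ddot s_j=f-(1+\mu_j)Ts_j\le a,$$
and the symmetric bounds hold on $\{s_j=-W_j\}$. Hence $|\ddot\sigma|\le a$ on $[-t_*,t_*]$.

*Step 5: contradiction.* Since $\ddot p=-a$, the tangencies of Step 3 and the bound of Step 4 give
$$\sigma(t)\ge p(-t),\qquad \eta\,\sigma(t)\ge p(t)\qquad(|t|\le t_*).$$
If $\eta=-1$, then both $\sigma(0)$ and $-\sigma(0)$ are at least $p_0>0$, which is impossible. If $\eta=1$, then by (20),
$$\sigma(0)\ge\frac{\sigma(t_1)+\sigma(-t_1)}2-\frac{at_1^2}2\ge p(t_1)-\frac{at_1^2}2=p_0+\frac{p_1^2}{4a}>W(0).$$
This contradicts $|\sigma|\le W$ and proves the claim. ∎
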